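\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}

\title{Global Convergence of Alternating Least Squares in\\
Two-sided Matrix Regression with Few Gaussian Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sided regression model $Y_t=A^*X_tB^*+E_t$, $t=1,\dots,T$, is usually
fitted by alternating least squares. We determine the limit of this non-convex
procedure for sample sizes $T$ that can be far smaller than the largest
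dimension $N$. We assume independent Gaussian designs and noise, coefficient
matrices of stable rank proportional to $N$, a signal-to-noise ratio bounded
from below, and $T\le N^2/C$. If $T\ge\exp(C\sqrt{\log N})$, then with high
probability the unmodified algorithm, started at random, converges
geometrically to the global least squares estimator after
$O(\log N/\log T)$ sweeps. For this estimator to exist, to be unique, to have
prediction error $O(\sigma^2N^2/T)$ and to be reached from a spectral start,
$T\ge C$ is enough. These results do not come from a benign landscape. In an
example satisfying the same assumptions, for each $C\le T\le N/C$, the
algorithm fails with high probability from an open set of starting points.
\end{abstract}

\section{Introduction}

Economic panels, trade flows and relational data are recorded as large tables,
and often only a few tables are available. Two-sided regression explains one
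table by another through a matrix acting on the rows and a matrix acting on
the columns. Bettache and Butucea \cite{BB} study this model for a single
observation. In that case least squares is solved by singular value
decompositions, but the coefficients are not identifiable. With several
observations the explicit solution is lost, and one minimizes over the two
matrices in turn. As noted in \cite{BB}, the limit points of this procedure
come with no guarantee. We identify them here, in high dimension and for small
samples.

{\bf Model.} We observe $X_t\in\R^{m\times q}$ and $Y_t\in\R^{n\times p}$ with
\begin{equation}\label{model}
Y_t=A^*X_tB^*+E_t,\qquad t=1,\dots,T,
\end{equation}
where $A^*\in\R^{n\times m}$ and $B^*\in\R^{q\times p}$ are unknown. Put
$N=\max(n,m,p,q)$. The pairs $(A,B)$ and $(sA,B/s)$ give the same predictor,
so the parameter of interest is $A^*\otimes B^*$. The least squares problem is
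\begin{equation}\label{LS}
\min_{A,B}\ \sum_{t=1}^T\|Y_t-AX_tB\|_F^2 .
\end{equation}
Starting from $B_0$, sweep $j\ge1$ of {\bf alternating least squares (ALS)}
computes
\begin{equation}\label{ALS}
A_j\in\argmin_A\sum_t\|Y_t-AX_tB_{j-1}\|_F^2,\qquad
B_j\in\argmin_B\sum_t\|Y_t-A_jX_tB\|_F^2 .
\end{equation}

This algorithm and its weighted versions are the standard way to fit bilinear
regressions and matrix autoregressions, see \cite{Hoff}, \cite{DC} and
\cite{CXY}. The theory in \cite{CXY} concerns the global minimizer for fixed
dimensions and $T\to\infty$. Li and Xiao \cite{LX}, who treat tensor
autoregressions, report that some random starts give poor estimates. They
recommend starting from an unstructured vector regression, which in
\eqref{model} needs $T\ge mq$. Regularized estimators for high-dimensional
matrix autoregressions are studied in \cite{JSLG} and \cite{HDMAR}.

Problem \eqref{LS} is a sensing problem for the rank-one matrix
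$vec(A)vec(B)^\top$. Under a restricted isometry property, such problems are
solved by ALS from a spectral start \cite{JNS} and have no spurious local
minima \cite{GJZ}. The closest result to ours is that of Lee and St\"oger
\cite{LS}, who prove convergence of ALS from a random start when the sensing
matrices have independent Gaussian entries. See also \cite{CLP}, where each
iteration uses fresh data.

These results do not apply to \eqref{model} when $T<q$. Fix $u\ne0$ and let
$\Pi$ project onto the span of $X_1^\top u,\dots,X_T^\top u$. Then
$u^\top X_t(I-\Pi)=0$ for all $t$, so no restricted isometry holds. Moreover,
the matrix $\sum_tX_tBB^\top X_t^\top$ that ALS has to invert is singular at
$B=(I-\Pi)B^*$. Under our assumptions this point is at relative distance
$O(\sqrt{T/N})$ from $B^*$. Thus, for $T\ll N$, the update is not even
uniformly stable on a fixed neighbourhood of the true parameter.

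{\bf Contributions.} We work with Gaussian data, coefficient matrices of stable
rank proportional to $N$, bounded relative noise and $T\le N^2/C$. In
Section~\ref{sec:main} we show that a bounded number of observations is enough
for \eqref{LS} to have a unique solution, which has the parametric prediction
error and is found by ALS from a spectral start. Our main result,
Theorem~\ref{th:random}, is that ALS finds the same solution from a random
start as soon as $T\ge\exp(C\sqrt{\log N})$, a threshold smaller than every
power of $N$. No penalty, projection or sample splitting is used. In
Section~\ref{sec:trap} we show that ALS can nevertheless be trapped from an
open set of starts, for $T$ up to a multiple of $N$. The proofs are in
Sections~\ref{sec:proofs} and~\ref{sec:aux}. We do not prove that a random
start works for bounded $T$, and we do not treat the autoregressive case
$X_t=Y_{t-1}$.

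The main tool is Lemma~\ref{lem:key}. It bounds the operator norm of a centered
average of $X_tFY_t^\top$ when $F$ depends on the same data, provided that each
observation has a small influence on $F$. Following the regularity of iterates
along a trajectory is in the spirit of the leave-one-out analyses of
\cite{MWCC} and \cite{CCFM}. The argument that the starts which remain
uncorrelated with the signal form a thin set adapts the two-point coupling of
\cite{JGNKJ}. We also use the spectral gap of $\sum_tX_t\otimes X_t$, which goes
back to \cite{HT} and \cite{Pisier} and was applied to Kronecker covariance
estimation in \cite{FORW}.

{\bf Notations.} We write $\|M\|_F$, $\|M\|_{op}$ and $\|M\|_*$ for the
Frobenius, operator and nuclear norms, $\sigma_k(M)$ for the singular values
and $M^\dagger$ for the Moore--Penrose inverse. We use the normalizations
\[
\tau(M)=\Tr(M)/N,\qquad \langle M,M'\rangle=\tau(M^\top M'),\qquad
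|M|=\|M\|_F/\sqrt N .
\]
For tuples $Z=(Z_t)_{t\le T}$ we put
$\langle Z,Z'\rangle=T^{-1}\sum_t\langle Z_t,Z'_t\rangle$ and
$|Z|^2=\langle Z,Z\rangle$. The tuple $(AX_tB)_{t\le T}$ is written $AXB$.

\section{Least squares learning}\label{sec:main}

Fix $\kappa\ge1$. We make two assumptions.
\begin{itemize}
\item[(A1)] The matrices $X_1,E_1,\dots,X_T,E_T$ are independent. The entries of
$X_t$ are independent $\mathcal N(0,1)$ variables, and
$vec(E_t)\sim\mathcal N(0,\Sigma_E)$ with $\|\Sigma_E\|_{op}\le\sigma^2$.
\item[(A2)] The matrices $A^*$ and $B^*$ are nonzero, and
\[
\|A^*\|_{op}\le\kappa|A^*|,\qquad \|B^*\|_{op}\le\kappa|B^*|,\qquad
\sigma\le\kappa|A^*||B^*| .
\]
\end{itemize}
Assumption (A2) says that both stable ranks, and hence all four dimensions, are
at least $N/\kappa^2$. It also bounds the signal-to-noise ratio per entry from
below. The matrices may be singular, and $\sigma=0$ is allowed. The algorithm
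uses neither $\kappa$ nor $\sigma$.

\subsection{Bounded sample sizes}

Let $\bar B$ maximize $\|\sum_tX_tBY_t^\top\|_F$ subject to $|B|=1$. This is a
leading singular vector. The power method that computes it is \eqref{ALS} with
the matrix inversions left out.

\begin{theorem}\label{th:lse}
There are constants $C>0$ and $C_0\ge2C$, depending only on $\kappa$, such that
under {\rm(A1)}, {\rm(A2)} and $C_0\le T\le N^2/C_0$ the following holds with
probability at least $1-e^{-N/2}$.
\begin{itemize}
\item[(i)] The minimum in \eqref{LS} is attained, all minimizers have the same
product $\hat A\otimes\hat B$, and
\[
\|\hat A\otimes\hat B-A^*\otimes B^*\|_F^2\le C\,\frac{\sigma^2N^2}{T}.
\]
\item[(ii)] For every $B_0$ with $|B_0|=1$ and $\|B_0-\bar B\|_F\le1/2$, the
iterates \eqref{ALS} are uniquely defined and
\[
\|A_j\otimes B_j-\hat A\otimes\hat B\|_F\le (C/T)^{j-1/2}\,
\|A^*\otimes B^*\|_F,\qquad j\ge1 .
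\]
\end{itemize}
\end{theorem}

The left side in (i) is the mean of $\|\hat AX\hat B-A^*XB^*\|_F^2$ over a new
design $X$, so it is an out-of-sample prediction error. For white noise, the
bound has the order $\sigma^2nm/T$ of the error of linear regression with $B^*$
known. Existence of a minimizer is part of the claim, because for $T<q$ the
criterion is not coercive in $A\otimes B$.

\subsection{Convergence from a random start}

We call $B_0$ a \emph{random start} if it is independent of the data and
$vec(B_0)$ is centered Gaussian, with a covariance matrix of condition number
at most $\kappa$. Independent standard Gaussian entries are the basic example.

\begin{theorem}\label{th:random}
There is a constant $C_0$, depending only on $\kappa$, such that the following
holds. Assume {\rm(A1)}, {\rm(A2)} and
\[
\exp\big(C_0\sqrt{\log N}\big)\le T\le N^2/C_0 ,
\]
and let $B_0$ be a random start. With probability at least $1-1/N$, the
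conclusions of Theorem~\ref{th:lse} hold, all the iterates \eqref{ALS} are
uniquely defined, and
\[
\|A_j\otimes B_j-\hat A\otimes\hat B\|_F\le N^4\,T^{-j/2}\,\|A^*\otimes B^*\|_F
\qquad\text{for all }j\ge 8\,\frac{\log N}{\log T}.
\]
\end{theorem}

A random start has correlation of order $1/N$ with $B^*$. This is much smaller
than the sampling fluctuations, which are of order $T^{-1/2}$, so the first
sweeps mostly overfit. The theorem shows that this phase is short and does not
affect the limit. If $T=N^\gamma$ with $0<\gamma<2$, then
$\lceil 8/\gamma\rceil+1$ sweeps give a relative error $O(T^{-1/2})$.

{\bf Remark (Correlated designs).} Suppose that
$X_t=\Sigma_1^{1/2}Z_t\Sigma_2^{1/2}$, where $Z_t$ is standard Gaussian and the
unknown matrices $\Sigma_i$ have their spectra in $[1/\kappa,1]$. The
substitution $(A,B)\mapsto(A\Sigma_1^{1/2},\Sigma_2^{1/2}B)$ turns \eqref{ALS}
into ALS for the designs $Z_t$. It preserves (A2) and the notion of a random
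start, with a larger $\kappa$. Hence Theorem~\ref{th:lse}(i) and the convergence
bound of Theorem~\ref{th:random} extend to these designs, up to constant
factors.

\section{Bad starting points}\label{sec:trap}

One might expect a proof of Theorem~\ref{th:random} in which all non-optimal
critical points are saddles and almost every start succeeds. The next result
shows that the latter statement is false.

\begin{theorem}\label{th:trap}
There are absolute integers $K$ and $T_0$ such that the following holds. Let
$p=q$, $n=m=N=Kq$, $A^*=I_N$, $B^*=I_q$, $E_t=0$ and $T_0\le T\le q$, with
designs as in {\rm(A1)}. With probability at least $1-1/N$ there is a nonempty
open set of starts $B_0$ from which every sequence \eqref{ALS} satisfies
\[
\sum_t\|Y_t-A_jX_tB_j\|_F^2\ \ge\ \frac{T}{3N}\sum_t\|Y_t\|_F^2
\qquad\text{for all }j\ge1 .
\]
\end{theorem}

Here (A2) holds with $\kappa=\sqrt K$, and the minimum of \eqref{LS} is zero.
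The open set depends on the data. Its elements resemble a multiple of $B^*$,
except in one direction where they are very large and have the wrong sign. The
criterion decreases when this component grows. The phenomenon is related to the
diverging components of low-rank tensor approximation \cite{dSL}.

\section{Proofs}\label{sec:proofs}

{\bf Basic facts.} The letters $c,C,C_1,C_2$ denote positive constants depending
only on $\kappa$, and $c,C$ may change from line to line. Put
$\eps=T^{-1/2}$. By taking $C_0$ large, we may assume that $\eps$ is small and
$N$ is large. We use standard facts on nets, Gaussian concentration and
singular values of Gaussian matrices, see \cite{Vershynin}.

We divide $X_t,Y_t,E_t$ by $\sqrt N$, and then rescale the responses and the
parameters so that
\[
|A^*|=|B^*|=1,\qquad \|A^*\|_{op},\ \|B^*\|_{op},\ \sigma\le\kappa .
\]
Then $(X_t,Y_t)$ is a linear function, of norm at most $C$, of a vector
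$\omega_t\sim\mathcal N(0,I/N)$. Write $\omega=(\omega_t)_{t\le T}$ and
$f(A,B)=|Y-AXB|^2$. Define the linear maps
\begin{gather*}
\cL(W)=\frac1T\sum_tX_tWY_t^\top,\qquad
\Psi(W)=\cL(W)-\langle W,B^*\rangle A^{*\top},\\
\Phi(S)=\frac1T\sum_tX_tSX_t^\top-\tau(S)I .
\end{gather*}
For deterministic arguments, $\Psi$ and $\Phi$ have mean zero. The next lemma
is proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:event}
There is an event $\Omega_0$, of probability at least $1-e^{-N}$, on which
$\|X_t\|_{op},\|Y_t\|_{op}\le C$ for all $t$, the matrix
$(\Tr(X_s^\top X_t))_{s,t\le T}$ has all its eigenvalues at least $cN$, and for
all matrices of the appropriate sizes
\begin{gather}
|\Phi(S)|\le C\eps|S|,\qquad|\Psi(W)|\le C\eps|W|,\qquad
|\langle E,AXB\rangle|\le C\sigma\eps|A||B|,\label{gap}\\
\big|\langle AXB,A'XB'\rangle-\langle A,A'\rangle\langle B,B'\rangle\big|
\le C\eps\,|A^\top A'|\,|B'B^\top| .\label{mix}
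\end{gather}
The same bounds hold for the transposed model
$Y_t^\top=B^{*\top}X_t^\top A^{*\top}+E_t^\top$.
\end{lemma}

We work on $\Omega_0$ from now on. If $|W|=1$ and the inverse below exists, the
minimizer of $f(\cdot,W)$ is $\cM(W)^\top$, where
\[
\cM(W)=\big(I+\Phi(WW^\top)\big)^{-1}\cL(W).
\]
Put $\cS(W)=\cM(W)/|\cM(W)|$. The update of $B$ is the same map for the
transposed model. So the normalized iterates $W_{2j}=B_j/|B_j|$ and
$W_{2j-1}=A_j^\top/|A_j|$ satisfy
\begin{equation}\label{rec}
W_{k+1}=\cS(W_k),\qquad A_j\otimes B_j=W_{2j-1}^\top\otimes\cM(W_{2j-1}),
\end{equation}
with the convention that all maps refer to the transposed model at odd steps.
Let $W_k^*=B^*$ for even $k$ and $W_k^*=A^{*\top}$ for odd $k$. When we discuss
one step, we write $W^*$ and $W^*_+$ for $W_k^*$ and $W_{k+1}^*$.

Say that $W$ is \emph{$L$-good}, for $L\ge1$, if
\[
|W|=1,\qquad\|W\|_{op}\le L,\qquad\|\Phi(WW^\top)\|_{op}\le1/2 .
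\]
On good matrices, a step of ALS is close to a rank-one linear map.

\begin{lemma}\label{lem:step}
Let $W,W'$ be $L$-good, $b=\langle W,W^*\rangle$, $b'=\langle W',W^*\rangle$ and
$\cE(W)=\cM(W)-bW^*_+$. With $\eta=C\eps L$,
\begin{equation}\label{pert}
|\cE(W)|\le\eta,\qquad|\cE(W)-\cE(W')|\le\eta|W-W'| .
\end{equation}
If moreover $\eta\le1/25$ and $b,b'\ge1/4$, then
\begin{equation}\label{contr}
|\cS(W)-W^*_+|\le C\eta,\qquad|\cS(W)-\cS(W')|\le C\eta|W-W'| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi_1=\Phi(WW^\top)$ and $\Phi_2=\Phi(W'W'^\top)$. By \eqref{gap},
$|\Phi_1|\le C\eps L$ and $|\Phi_1-\Phi_2|\le C\eps L|W-W'|$. In a linear
regression, the Gram matrix of the fitted values is dominated by that of the
responses. Here this reads
\[
\cM(W')^\top(I+\Phi_2)\cM(W')\preceq\frac1T\sum_tY_tY_t^\top,
\]
so $\|\cM(W')\|_{op}\le C$. Now \eqref{pert} follows from the identities
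\begin{align*}
(I+\Phi_1)\cE(W)&=\Psi(W)-b\,\Phi_1W^*_+,\\
(I+\Phi_1)(\cE(W)-\cE(W'))&=\Psi(W-W')-(\Phi_1-\Phi_2)\cM(W')-(b-b')\Phi_1W^*_+ .
\end{align*}
For \eqref{contr}, note that $\cS(W)$ is the normalization of
$W_+^*+\cE(W)/b$. By \eqref{pert}, the term $\cE(W)/b$ has norm at most $4\eta$
and is $C\eta$-Lipschitz.
\end{proof}

We will also use the following consequence of \eqref{gap}. If
$\|V\|_{op}\le C$ and $\|\Phi(VV^\top)\|_{op}\le C\eps$, then, for a larger
constant $C'$,
\begin{equation}\label{near}
\|W-V\|_F\le1\quad\Longrightarrow\quad
\|W\|_{op}\le C',\qquad\|\Phi(WW^\top)\|_{op}\le C'\eps .
\end{equation}
This neighbourhood has radius only $N^{-1/2}$ for the norm $|\cdot|$.

\subsection{Operator norm of the iterates}

We must show that the iterates are good. The normalized map $\cS$ is very
sensitive to the scalar $\langle W,W^*\rangle$. We therefore replace the scalars
in the recursion by free parameters, and prove bounds uniformly in them.

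For $z=(\omega,\theta)$ with $\theta\in[-1,1]^J$, put
\[
d(z,z')=\eps\sum_{t=1}^T\|\omega_t-\omega_t'\|_2+\sqrt N\,\|\theta-\theta'\|_\infty .
\]
Let $F$ be a function on $\Omega\times[-1,1]^J$ whose values are matrices with
at most $N$ rows and columns. We call it \emph{$L$-regular on $\Omega$} if
\[
\|F(z)\|_{op}\le L,\qquad\|F(z)-F(z')\|_F\le L\,d(z,z')
\qquad\text{for all }z,z' .
\]
The following rules are immediate. If $F$ and $F'$ are $L$- and $L'$-regular,
then $F+F'$ is $(L+L')$-regular, $FF'$ is $2LL'$-regular and $\theta_iF$ is
$2L$-regular. If $F$ is square and $\frac12$-regular, then $(I+F)^{-1}$ is
$2$-regular.

\begin{lemma}\label{lem:key}
Let $J\le\sqrt N$, and let $\Omega\subset\Omega_0$ satisfy
$\P(\Omega^c)\le\eps^2$. If $F$ is $L$-regular on $\Omega$, then $\Psi(F)$ is
$C\eps L$-regular on an event $\Omega'\subset\Omega$ with
$\P(\Omega\setminus\Omega')\le e^{-N}$. The same is true of $\Phi(F)$.
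\end{lemma}

\begin{proof}
We treat $\Psi$. For $\Phi$, replace $Y_t$ by $X_t$ throughout.

\emph{Lipschitz bound.} Write $\Psi_\omega$ to show the dependence on the data.
By Lemma~\ref{lem:event},
\begin{align}
\|\Psi_\omega(F(z))-\Psi_{\omega'}(F(z'))\|_F
&\le\|\Psi_\omega(F(z)-F(z'))\|_F+\|(\Psi_\omega-\Psi_{\omega'})(F(z'))\|_F\notag\\
&\le C\eps L\,d(z,z')+\frac{CL}T\sum_t\|\omega_t-\omega_t'\|_2
\le C\eps L\,d(z,z').\label{lip}
\end{align}

\emph{Concentration.} Fix $\theta$ and unit vectors $u,v$, and put
$h(\omega)=u^\top\Psi_\omega(F(\omega,\theta))v$ for $\omega\in\Omega$. Since
$\eps\sum_t\|\omega_t-\omega_t'\|_2\le\|\omega-\omega'\|_2$, this function is
$C\eps L$-Lipschitz for the Euclidean distance. Let $\tilde h$ be an extension
to the whole space with the same Lipschitz constant. The coordinates of
$\omega$ have variance $1/N$, so
\begin{equation}\label{conc}
\P\big(|\tilde h-\E\tilde h|>C\eps Lx\big)\le2e^{-Nx^2/2},\qquad x>0 .
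\end{equation}

\emph{The mean.} Put $x_t=X_t^\top u$, $y_t=Y_t^\top v$ and
$\Xi_t=x_ty_t^\top-\E[x_ty_t^\top]$. Then $\E\|\Xi_t\|_*^2\le C$. With
$\bar F(\omega)=F(\omega,\theta)\mathbf 1_\Omega(\omega)$ we have
\[
h\mathbf 1_\Omega=\frac1T\sum_t\Tr\big(\Xi_t^\top\bar F(\omega)\big).
\]
The pair $(x_t,y_t)$ depends only on the projection of $\omega_t$ onto a fixed
subspace of dimension at most $2N$. Let $\omega^{(t)}$ be obtained from $\omega$
by replacing this projection with an independent copy. Then $\omega^{(t)}$ has
the law of $\omega$, is independent of $\Xi_t$, differs from $\omega$ only in
block $t$, and satisfies $\E\|\omega-\omega^{(t)}\|_2^2\le4$. As $\Xi_t$ is
centered,
\[
\E\Tr\big(\Xi_t^\top\bar F(\omega)\big)
=\E\Tr\big(\Xi_t^\top[\bar F(\omega)-\bar F(\omega^{(t)})]\big).
\]
If both points are in $\Omega$, the last trace is at most
$\eps L\|\Xi_t\|_F\|\omega-\omega^{(t)}\|_2$ in absolute value. Otherwise it is
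at most $L\|\Xi_t\|_*$, and this case has probability at most $2\eps^2$. The
Cauchy--Schwarz inequality gives $|\E[h\mathbf 1_\Omega]|\le C\eps L$. Hence
\[
\P(\Omega)\,|\E\tilde h|\le|\E[h\mathbf 1_\Omega]|+\E|\tilde h-\E\tilde h|
\le C\eps L .
\]

\emph{Uniformity.} Let $u,v$ range over $\frac14$-nets of the unit spheres, and
$\theta$ over an $N^{-1/2}$-net of the cube for $\|\cdot\|_\infty$. There are at
most $9^{2N}(3\sqrt N)^J\le e^{6N}$ triples. Take $x=4$ in \eqref{conc} and use
a union bound. Outside an event of probability $e^{-N}$ we get
$\|\Psi_\omega(F(\omega,\theta))\|_{op}\le C\eps L$ for all $\theta$ in the net.
By \eqref{lip} this extends to all $\theta$.
\end{proof}

\begin{lemma}\label{lem:iter}
There is a constant $C_1\ge1$ with the following property. Let
$F_0(\theta_1,\theta_2)$ be an $L_0$-regular family that does not depend on the
data. Let $L_0,\Lambda\ge1$ and $k_*\le N^{1/3}$. Put
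\[
L_{k+1}=C_1(1+\Lambda\eps L_k),
\]
and assume that $C_1\eps L_k^2\le1/2$ for all $k\le k_*$. Then the following
holds on a subset of $\Omega_0$ of probability at least $1-e^{-N/2}$. Whenever
$k\le k_*$, $W_0$ is a value of $F_0$ with $|W_0|=1$, and
\[
W_{i+1}=\cS(W_i),\qquad|\cM(W_i)|\ge1/\Lambda\qquad\text{for all }i<k,
\]
we have $\|W_k\|_{op}\le L_k$ and $\|\Phi(W_kW_k^\top)\|_{op}\le C_1\eps L_k^2$.
In particular $W_k$ is $L_k$-good. The same is true if $\cM$ is replaced by
$\cL$, also in the definition of $\cS$, at a prescribed set of steps.
\end{lemma}

\begin{proof}
Add two parameters at each step, by setting
\[
F_{k+1}=\big(I+\Phi(F_kF_k^\top)\big)^{-1}
\big((2+C\Lambda\eps)\,\theta_{2k+3}W^*_{k+1}+\Lambda\,\theta_{2k+4}\Psi(F_k)\big),
\]
where $C$ is the constant in \eqref{gap}. The inverse is omitted at the
prescribed steps. Suppose that $F_k$ is $L_k$-regular. By Lemma~\ref{lem:key},
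after removing an event of probability $2e^{-N}$, the family $\Psi(F_k)$ is
$C\eps L_k$-regular and $\Phi(F_kF_k^\top)$ is $C_1\eps L_k^2$-regular. By the
rules above, $F_{k+1}$ is then $L_{k+1}$-regular if $C_1$ is large enough. We
use $2k_*+2\le\sqrt N$ parameters. The total probability removed, including
$\Omega_0^c$, is at most $(2k_*+3)e^{-N}\le\min(e^{-N/2},\eps^2)$. So
Lemma~\ref{lem:key} applies at every step.

It remains to check by induction that $W_i$ is a value of $F_i(\omega,\cdot)$.
Suppose that this holds for some $i<k$, so that $W_i$ is good. Put
$b_i=\langle W_i,W_i^*\rangle$ and $s_i=|\cM(W_i)|$. Then
\[
W_{i+1}=\big(I+\Phi(W_iW_i^\top)\big)^{-1}
\Big(\frac{b_i}{s_i}W^*_{i+1}+\frac1{s_i}\Psi(W_i)\Big).
\]
We have $1/s_i\le\Lambda$ and $|b_i|\le|\cL(W_i)|+C\eps\le\frac32s_i+C\eps$, so
$|b_i|/s_i\le2+C\Lambda\eps$. Thus $W_{i+1}$ is a value of
$F_{i+1}(\omega,\cdot)$. The steps without the inverse are handled in the same
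way.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lse}}

{\bf Step 1: a well-conditioned critical point.} Let $k_1=2\lceil\log N\rceil$.
Define an auxiliary sequence by $V_0=B^*$ and
\[
V_{k+1}=\cL(V_k)/|\cL(V_k)|\quad(k<k_1),\qquad
V_{k+1}=\cS(V_k)\quad(k\ge k_1).
\]
Apply Lemma~\ref{lem:iter} with $F_0=B^*$, $L_0=\kappa$, $\Lambda=2$ and
$k_*=2k_1$. For small $\eps$ the numbers $L_k$ are bounded by a constant. By
induction, using also \eqref{gap} and Lemma~\ref{lem:step}, all the normalizing
factors are at least $1/2$ and
\begin{equation}\label{Vk}
\|V_k\|_{op}\le C,\qquad\|\Phi(V_kV_k^\top)\|_{op}\le C\eps,\qquad
|V_k-W_k^*|\le C\eps
\end{equation}
for $k\le2k_1$.

As long as the iterates are $C$-good, \eqref{contr} gives
$|V_{k+2}-V_k|\le(C\eps)^{k-k_1+1}$ for $k\ge k_1$. The sum of
$\sqrt N(C\eps)^{k-k_1+1}$ over $k\ge2k_1-1$ is less than one. By induction and
\eqref{near}, every later iterate is therefore within Frobenius distance one of
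$V_{2k_1-1}$ or $V_{2k_1}$, and \eqref{Vk} holds for all $k$ with a larger
constant. The even and odd subsequences converge. Call the limits $\hat W_k$,
according to the parity of $k$. They satisfy \eqref{Vk} and
$\cS(\hat W_k)=\hat W_{k+1}$.

Put $\hat B=\hat W_0$ and $\hat A=\cM(\hat B)^\top$. Then $\hat A$ minimizes
$f(\cdot,\hat B)$, and the unique minimizer of $f(\hat A,\cdot)$ is a multiple of
$\hat B$. The multiple is one, because the scale of $\hat A$ is already optimal.
The operator norms of $\hat A$ and $\hat B$ are bounded, and
$|\hat A-A^*|+|\hat B-B^*|\le C\eps$. Let $R=Y-\hat AX\hat B$. Then
$\|R_t\|_{op}\le C$ and, for all $D$ and $H$,
\begin{gather}
\langle R,DX\hat B\rangle=\langle R,\hat AXH\rangle=0,\qquad
|\langle R,DXH\rangle|\le C\eps|D||H|,\label{res}\\
|DX\hat B|^2\ge|D|^2/2,\qquad|\hat AXH|^2\ge|H|^2/2 .\label{gram}
\end{gather}
The inequality in \eqref{res} comes from \eqref{gap} and \eqref{mix}, and
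\eqref{gram} comes from \eqref{Vk}.

{\bf Step 2: convergence from the spectral start.} The map $\cL$ is within
$C\eps$ of a rank-one map of norm one, and its version at odd steps is its
adjoint. So $V_0,\dots,V_{k_1}$ is a power iteration, and
$\|V_{k_1}-\bar B\|_F\le1/2$ for the appropriate sign of $\bar B$. The sign of
$B_0$ does not affect $A_j\otimes B_j$, so we may assume
$\|W_0-V_{k_1}\|_F\le1$. By \eqref{near} and \eqref{contr}, all $W_k$ are
$C$-good and satisfy $\|W_k-V_{k_1+k}\|_F\le1$. Applying \eqref{contr} again
gives $|W_k-\hat W_k|\le(C\eps)^k$. By \eqref{pert}, $\cM$ is $2$-Lipschitz and
bounded by $2$ on $C$-good matrices. So \eqref{rec} gives the bound in (ii).

It remains to show that $(\hat A,\hat B)$ is the unique global minimizer up to
scaling, and to bound its error. We use a large constant $\mu$ and a small
constant $\alpha=r/N$, where $r$ is an integer. We choose $\mu$ first, then the
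size of $\alpha$, and then $C_0$. The constants $C$ below do not depend on $\mu$
or $\alpha$.

{\bf Step 3: perturbations of bounded operator norm.} Suppose that
\begin{equation}\label{loc}
\|D\|_{op},\|H\|_{op}\le3\mu,\qquad\langle D,\hat A\rangle=0,\qquad
\rho^2:=|D|^2+|H|^2\le1/100 .
\end{equation}
By \eqref{gram} and \eqref{mix},
\[
|DX\hat B+\hat AXH|^2\ge(1/2-C\eps)\rho^2,\qquad
|DXH|^2\le\rho^4+C\eps\mu^2\rho^2 .
\]
Together with \eqref{res}, this yields
\begin{equation}\label{growth}
|(\hat A+D)X(\hat B+H)-\hat AX\hat B|\ge\rho/2,\qquad
f(\hat A+D,\hat B+H)\ge f(\hat A,\hat B)+\rho^2/5 .
\end{equation}

{\bf Step 4: a competitor is close up to a small rank.} Let
$f(A,B)\le f(\hat A,\hat B)$. Then $|AXB|\le C$. Let $U$ and $V$ project onto $r$
leading right singular vectors of $A$ and $r$ leading left singular vectors of
$B$, respectively. By \eqref{mix},
$|UXV|^2\ge\alpha^2-C\eps\alpha\ge\alpha^2/2$. Since
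$|AXB|\ge\sigma_r(A)\sigma_r(B)|UXV|$, we get
$\sigma_r(A)\sigma_r(B)\le C/\alpha$.

Let $A'$ and $B'$ be obtained by setting the $r$ largest singular values of $A$
and $B$ to zero. Then $\|A'\|_{op}\|B'\|_{op}\le C/\alpha$. In suitable
orthonormal bases, this operation sets $r$ rows and $r$ columns of each fitted
matrix to zero. As $\|Y_t\|_{op}\le C$, it follows that
$f(A',B')\le f(A,B)+C\alpha$. On the other hand, \eqref{mix} and \eqref{res} give
\[
f(A',B')-f(\hat A,\hat B)\ge N^{-2}\|A'\otimes B'-\hat A\otimes\hat B\|_F^2
-C\eps/\alpha^2 .
\]
So the first term on the right is at most $C\alpha$. After replacing $(A,B)$ by
$(sA,B/s)$ for a suitable $s\ne0$, we have
\begin{equation}\label{rough}
|A'-\hat A|+|B'-\hat B|\le C\sqrt\alpha,\qquad
\operatorname{rank}(A-A')\le r,\qquad\operatorname{rank}(B-B')\le r .
\end{equation}

{\bf Step 5: large singular values increase the criterion.} Take
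$\mu\ge1+\max(\|\hat A\|_{op},\|\hat B\|_{op},\kappa)$. Now let $P$ and $U$
project onto the left and right singular vectors of $A$ with singular values
larger than $\mu$. Let $Q$ project onto the right singular vectors of $B$ with
singular values larger than $\mu$. Put $P^\perp=I-P$, $Q^\perp=I-Q$ and
\[
a=\tau(P),\qquad a'=\tau(Q),\qquad D=P^\perp(A-\hat A),\qquad
H=(B-\hat B)Q^\perp .
\]
By \eqref{rough} and Weyl's inequalities, $a+a'\le C\alpha$. The matrices $D$ and
$H$ have operator norm at most $2\mu$, and each is within $C\sqrt\alpha$, for
$|\cdot|$, of a matrix of rank at most $r$. Hence
$|D|+|H|\le C\mu\sqrt\alpha$.

Rescale $(A,B)$ once more, by the factor
$s=\langle P^\perp\hat A,\hat A\rangle/\langle P^\perp A,\hat A\rangle
=1+O(\mu\sqrt\alpha)$, keeping the projectors fixed. The new $D$ and $H$ satisfy
\eqref{loc} with $\rho\le C\mu\sqrt\alpha$. The singular values selected by $P$
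and $Q$ are still at least $\mu/2$. Put $\Theta=\rho^2+a+a'$.

Let $Z=Y-AXB$ and $\tilde Z=Y-(\hat A+D)X(\hat B+H)$. By construction
$P^\perp ZQ^\perp=P^\perp\tilde ZQ^\perp$, so
\begin{equation}\label{blocks}
|Z|^2\ge|\tilde Z|^2+\big(|PZQ^\perp|^2-|P\tilde Z|^2\big)
+\big(|P^\perp ZQ|^2-|\tilde ZQ|^2\big).
\end{equation}
We bound the first bracket. Since $P\tilde Z=PR-P\hat AXH$, \eqref{mix} gives
\[
|P\tilde Z|^2\le Ca+C\eps\mu\sqrt a\,\rho\le Ca+C\eps\mu\Theta .
\]
Next write $BQ^\perp=\hat B+H'$, where $H'=H-\hat BQ$. Then
$\|H'\|_{op}\le4\mu$ and $|H'|^2\le C(\rho^2+a')\le1/8$. By \eqref{gram} and
\eqref{mix},
\[
|UXBQ^\perp|^2\ge\tfrac12|UX\hat B|^2-|UXH'|^2
\ge\frac a4-a|H'|^2-C\eps\mu\sqrt a\,|H'|\ge\frac a8-C\eps\mu\Theta .
\]
As $A^\top PA\succeq(\mu/2)^2U$, it follows that
\[
|PZQ^\perp|^2\ge\tfrac12|PAXBQ^\perp|^2-|PY|^2
\ge(\mu^2/64-C)\,a-C\eps\mu^3\Theta .
\]
The second bracket in \eqref{blocks} is bounded in the same way, with $a'$ in
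place of $a$. Using \eqref{growth} for $|\tilde Z|^2$, we obtain
\[
0\ge f(A,B)-f(\hat A,\hat B)
\ge\rho^2/5+(\mu^2/64-C)(a+a')-C\eps\mu^3\Theta\ge\Theta/10 .
\]
Thus $P=0$, $Q=0$, $D=0$ and $H=0$, which means $(A,B)=(\hat A,\hat B)$.

{\bf Step 6: the prediction error.} Choose $s=1+O(\eps)$ such that
$D=sA^*-\hat A$ is orthogonal to $\hat A$, and put $H=B^*/s-\hat B$. Then
\eqref{loc} holds. By \eqref{growth}, the inequality
$f(\hat A,\hat B)\le f(A^*,B^*)$ and \eqref{gap},
\[
\rho^2/4\le|\hat AX\hat B-A^*XB^*|^2
\le2\langle E,\hat AX\hat B-A^*XB^*\rangle\le C\sigma\eps\rho .
\]
Hence $\|\hat A\otimes\hat B-A^*\otimes B^*\|_F\le CN\rho\le C\sigma N\eps$. This
proves (i).\hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{th:random}}

Scale $B_0$ so that its covariance lies between $I/(\kappa N)$ and $I/N$. Write
\[
B_0=B^\perp+\xi B^*,\qquad\xi=\langle B_0,B^*\rangle .
\]
Given $B^\perp$ and the data, $\xi$ is Gaussian with variance at least $c/N^2$.
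Its conditional density is therefore at most $CN$. With probability at least
$1-e^{-cN}$,
\begin{equation}\label{start}
\|B_0\|_{op}\le C,\qquad\|B^\perp\|_{op}\le C,\qquad|B^\perp|\ge c .
\end{equation}
Put $b_k=\langle W_k,W_k^*\rangle$, $s_k=|\cM(W_k)|$ and
$k_0=\lceil12\log N/\log T\rceil$.

{\bf Step 1: the first fit is not too small.} On $\Omega_0$ we have
$|Y|\ge c$, because $\langle Y,A^*XB^*\rangle\ge1-C\eps$ and $|A^*XB^*|\le C$.
The squared Hilbert--Schmidt norm of the linear map $\cL$ is therefore
\[
\frac1{T^2}\sum_{s,t}\Tr(X_s^\top X_t)\Tr(Y_s^\top Y_t)
\ge\frac{cN}{T^2}\sum_t\|Y_t\|_F^2\ge\frac{cN^2}T .
\]
Let $\cL'$ be $\cL$ followed by the projection orthogonal to $A^{*\top}$. Its
operator norm is at most $C\eps$, by \eqref{gap}. The projection lowers the
squared Hilbert--Schmidt norm by at most $4$, so the latter is still at least
$cN^2/T$, since $T\le N^2/C_0$. Given the data, $\E|\cL'(B_0)|^2\ge c\eps^2$.
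Gaussian concentration gives $|\cL'(B_0)|\ge c\eps$ with probability at least
$1-e^{-cN^2}$. Hence, outside an event of probability $e^{-cN}$,
\begin{equation}\label{first}
|\cL(W_0)|\ge c_1\eps
\end{equation}
for a constant $c_1\in(0,1)$.

{\bf Step 2: the iterates are good up to step $2k_0$.} Condition on a matrix
$B^\perp$ satisfying the last two bounds in \eqref{start}. For every
$\xi\in\R$, the matrix $W_0$ is a value of the $C$-regular family
$F_0=C(\theta_1B^\perp+\theta_2B^*)$. Apply Lemma~\ref{lem:iter} with
$\Lambda=3/(c_1\eps)$ and $k_*=2k_0$. Then $L_k\le C_2^{k+1}$ for a constant
$C_2$. Since $(\log T)^2\ge C_0^2\log N$,
\[
L_k\le L:=T^{1/8}\qquad\text{for all }k\le2k_0 ,
\]
so the hypothesis of the lemma holds. This is the only place where a bounded
$T$ would not be enough. The event given by the lemma does not depend on $\xi$.
We work on this event and on the event used for Theorem~\ref{th:lse}.

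Let $\xi$ satisfy \eqref{first}. Then $W_0$ is good and
$s_0\ge\frac23c_1\eps$. Suppose that $W_0,\dots,W_k$ are good. The value of the
criterion after the half-step that uses $W_k$ is $|Y|^2-\phi_k$, where
\[
\phi_k=\big\langle\cM(W_k),(I+\Phi(W_kW_k^\top))\cM(W_k)\big\rangle
\in\big[\tfrac12s_k^2,\tfrac32s_k^2\big].
\]
ALS does not increase the criterion, so $\phi_k\ge\phi_0$ and
$s_k\ge s_0/\sqrt3\ge1/\Lambda$. By Lemma~\ref{lem:iter} and induction,
$W_0,\dots,W_{2k_0}$ are all $L$-good. Lemma~\ref{lem:step} applies to them with
$\eta=CT^{-3/8}$. We may assume that $\eta\le1/25$, and that both $4\eta$ and
the factor $C\eta$ in \eqref{contr} are at most $T^{-1/4}$.

{\bf Step 3: few starts remain uncorrelated with the signal.} Keep $B^\perp$ and
the data fixed. Let $\mathcal B$ be the set of $\xi$ that satisfy \eqref{first}
and for which $|b_k|\le1/4$ for all $k\le k_0$. Take $\xi,\xi'\in\mathcal B$,
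and mark the quantities of the second trajectory with primes. Put
$\delta_k=|b_k-b_k'|$. We claim that
\begin{equation}\label{cone}
|W_k-W_k'|\le5\delta_k\quad(k\le k_0),\qquad
\delta_{k+1}\ge\frac{\delta_k}{4\eta}\quad(k<k_0).
\end{equation}
The first inequality holds for $k=0$, because
$W_0=b_0B^*+\sqrt{1-b_0^2}\,B^\perp/|B^\perp|$. Assume it for some $k<k_0$. By
\eqref{pert},
\[
s_kW_{k+1}-s_k'W_{k+1}'=(b_k-b_k')W^*_{k+1}+e,\qquad
|e|\le5\eta\delta_k\le\delta_k/5 .
\]
In particular $|s_k-s_k'|\le6\delta_k/5$. We rewrite the identity as
\[
s_k(W_{k+1}-W_{k+1}')=(b_k-b_k')W^*_{k+1}+e-(s_k-s_k')W_{k+1}' .
\]
Take its norm, and then its inner product with $W^*_{k+1}$. As
$|b'_{k+1}|\le1/4$, we get
\[
s_k|W_{k+1}-W_{k+1}'|\le\tfrac{12}5\delta_k,\qquad
s_k\delta_{k+1}\ge\big(1-\tfrac15-\tfrac3{10}\big)\delta_k=\tfrac12\delta_k .
\]
This gives the first inequality of \eqref{cone} for $k+1$. The component of
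$\cM(W_k)$ orthogonal to $W_{k+1}^*$ has norm
$s_k(1-b_{k+1}^2)^{1/2}\le\eta$. So $s_k\le2\eta$, which gives the second
inequality.

By \eqref{cone}, $\delta_0\le T^{-k_0/4}\le N^{-3}$. Since
$\xi=|B^\perp|\,b_0/\sqrt{1-b_0^2}$, the set $\mathcal B$ has diameter at most
$CN^{-3}$. Its conditional probability is thus at most $CN^{-2}$. Adding the
probabilities of the excluded events, we find that with probability at least
$1-1/N$ all the preceding bounds hold and $|b_{k'}|>1/4$ for some $k'\le k_0$.

{\bf Step 4: convergence.} Changing the sign of $B_0$ if necessary, assume that
$b_{k'}>1/4$. By \eqref{contr}, $b_k\ge1/4$ and
\begin{equation}\label{final}
|W_k-\hat W_k|\le2\,T^{-(k-k')/4}
\end{equation}
for $k'\le k\le2k_0$. At $k=2k_0$ this gives
$\|W_k-\hat W_k\|_F\le2N^{-5/2}\le1$. From then on, \eqref{near} with
$V=\hat W_k$ and \eqref{contr} show by induction that $W_k$ is good and
satisfies \eqref{final}. So all the iterates are uniquely defined.

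If $j\ge8\log N/\log T$, then $2j-1\ge k_0$, because $T\le N^2$. By \eqref{rec},
\eqref{pert} and \eqref{final},
\[
\frac{\|A_j\otimes B_j-\hat A\otimes\hat B\|_F}{\|A^*\otimes B^*\|_F}
\le C\,T^{-(2j-1-k_0)/4}\le CN^3T^{1/2}\,T^{-j/2}\le N^4T^{-j/2},
\]
where the last step uses $T\le N^2/C_0$.\hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{th:trap}}

We transpose the model. Then $Y_t=X_t$ is a $q\times N$ matrix with independent
$\mathcal N(0,1/N)$ entries, and the algorithm starts from a $q\times q$ matrix
$A$. In this proof we put $(Z,Z')=N\langle Z,Z'\rangle$ and $\|Z\|^2=(Z,Z)$ for
tuples. Let
\[
g(A)=\min_B\|X-AXB\|^2 .
\]
The function $g$ is invariant under scaling. We construct a nonempty open and
relatively closed subset of one of its sublevel sets, on which $g$ is bounded
from below.

For $u\in\R^q$, let $X_u$ be the $T\times N$ matrix with rows $u^\top X_t$. Put
$\delta=1/100$ and $G=T^{-1}\sum_tX_t^\top X_t$. We fix $K$ large and then $T_0$
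large. Constants in $O(\cdot)$ depend only on $K$. With probability at least
$1-1/N$, the event $\Omega_0$ holds and
\begin{equation}\label{wide}
\|X_uX_v^\top-(u^\top v)I_T\|_{op}\le\delta\|u\|_2\|v\|_2\quad\text{for all }u,v,
\qquad\|G-K^{-1}I\|_{op}=O(\eps).
\end{equation}
For the first bound, apply Bernstein's inequality to $x^\top X_uX_v^\top y$,
which is a sum of $N$ independent terms. Each quadruple of unit vectors fails
with probability $2e^{-cN}$, where $c$ is absolute. A union bound over four
$\frac18$-nets involves at most $17^{4q}$ quadruples. The second bound is the
usual estimate for the singular values of a $Tq\times N$ Gaussian matrix. By
\eqref{wide} applied to the rows of $D$, and by \eqref{gap},
\begin{equation}\label{small}
\|DXS\|\le2\eps\|D\|_F\|S\|_F,\qquad
|(DX,XS)|\le O(\eps)\|D\|_F\|S\|_F\quad\text{if }\Tr D=0 .
\end{equation}

{\bf Step 1: coordinates at infinity.} Let $\mathcal K$ be the compact set of
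triples $\zeta=(u,w,\bar A)$ such that $u,w$ are unit vectors, $u^\top w\le0$ and
\[
\bar Au=0,\quad\bar A^\top w=0,\quad\Tr\bar A=q,\quad\|\Delta\|_F\le\tfrac12,
\qquad\text{where }\Delta=\bar A-(I-uu^\top).
\]
Since $\Delta^\top w=-(I-uu^\top)w$, we have in fact $u^\top w\le-\sqrt3/2$. Put
$D=\bar A-I$, so that $\Tr D=0$ and $\|D\|_F\le2$.

Let $A=\bar A+\lambda^{-1}wu^\top$ with $\lambda\ne0$, and let
$\Pi=X_u^\dagger X_u$. Every $B$ can be written as
$B'+\lambda X_u^\dagger\Gamma$, with $\Pi B'=0$ and $\Gamma\in\R^{T\times N}$.
Write $w\Gamma$ for the tuple $(w\Gamma_{t,\cdot})_t$. Then $g(A)$ equals
\[
g(\lambda,\zeta):=\min_{B',\Gamma}
\big\|X-\bar AX(B'+\lambda X_u^\dagger\Gamma)-w\Gamma\big\|^2 .
\]
This linear regression also makes sense at $\lambda=0$. Its design is injective
there, since $\bar A^\top w=0$ and $\|\bar AXB'\|\ge c\|B'\|_F$ by \eqref{wide}
and \eqref{small}. Hence $g$ and $\partial_\lambda g$ are continuous near
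$\{0\}\times\mathcal K$. At $\lambda=0$ the optimal $\Gamma$ is $X_w$, and
\[
g(0,\zeta)=\min_{\Pi B'=0}\|X-\bar AXB'\|^2-\|w^\top X\|^2 .
\]

{\bf Step 2: the value at $\lambda=0$.} The minimizer of $\|X-XB'\|$ subject to
$\Pi B'=0$ is $B_u=I-S_u$, where
\[
S_u=G^{-1}X_u^\top(X_uG^{-1}X_u^\top)^{-1}X_u .
\]
We have $S_u=S_u\Pi$ and $\|S_u-\Pi\|_{op}=O(\eps)$. As $\Pi$ has rank $T$, both
$S_u-\Pi$ and $S_uB_u^\top=S_u(\Pi-S_u^\top)$ have Frobenius norm $O(1)$.

Write $B'=B_u+V$ with $\Pi V=0$, and put
$R=X-\bar AXB_u=XS_u-DXB_u$. The optimality of $B_u$ gives $(XS_u,XV)=0$. So, by
\eqref{small},
\[
(R,\bar AXV)=(DX,XS_uV^\top)-(DX,XVB_u^\top)-(DXB_u,DXV)=O(\eps)\|V\|_F .
\]
The optimal $V$ therefore has $\|V\|_F=O(\eps)$, and the minimum over $B'$ is
$\|R\|^2+O(\eps^2)$. We also have
$(XS_u,DXB_u)=(DX,XS_uB_u^\top)=O(\eps)$. Since $u^\top X_tB_u=0$, we may replace
$D$ by $\Delta$ in $DXB_u$.

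Each row $v$ of $\Delta$ is orthogonal to $u$, so \eqref{wide} gives
$\|X_v\Pi\|_{op}\le2\delta\|v\|_2$. Consequently $\|\Delta XB_u\|^2$ differs from
$\|\Delta\|_F^2$ by at most $(2\delta+O(\eps))\|\Delta\|_F^2$. Finally
$\|w^\top X\|^2$ is within $\delta$ of one. Altogether,
\begin{equation}\label{value}
\big|g(0,\zeta)-\|XS_u\|^2-\|\Delta\|_F^2+1\big|\le2\delta,\qquad
\|XS_u\|^2=T/K+O(\sqrt T).
\end{equation}
Let $g_*=\min_{\mathcal K}g(0,\cdot)$, so that $T/(2K)\le g_*\le2T/K$. For each
$u$, the set $\mathcal K$ contains the point with $w=-u$ and
$\bar A=\frac q{q-1}(I-uu^\top)$, where $\|\Delta\|_F^2=1/(q-1)$. Comparing with
this point in \eqref{value}, we find
\begin{equation}\label{wall}
g(0,\zeta)\ge g_*+1/5\qquad\text{whenever }\|\Delta\|_F=1/2 .
\end{equation}

{\bf Step 3: the slope at $\lambda=0$.} Put $M=X_u^\dagger X_w$, so that
$\|M\|_F=O(\sqrt T)$. At the optimal $B'$, the envelope theorem gives
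\[
\partial_\lambda g(0,\zeta)=-2\,(X-\bar AXB',\bar AXM).
\]
By Step 2 and \eqref{small}, the two arguments are within $O(1)$ of $X\Pi$ and
$XM$, which have norms $O(\sqrt T)$. Hence
\[
\partial_\lambda g(0,\zeta)=-2\Tr(\Pi GM)+O(\sqrt T)=-\frac2K\Tr M+O(\sqrt T).
\]
By \eqref{wide},
\[
\Tr M=\Tr\big(X_wX_u^\top(X_uX_u^\top)^{-1}\big)\le T(u^\top w+3\delta)\le-T/2 .
\]
So $\partial_\lambda g(0,\zeta)\ge2$ for $T_0$ large. By compactness there is
$\lambda_0\in(0,1/5]$ such that
\begin{equation}\label{slope}
g(\lambda,\zeta)\ge g(0,\zeta)+\lambda\qquad
\text{on }[0,\lambda_0]\times\mathcal K .
\end{equation}

{\bf Step 4: the trap.} Let $\mathcal U=\{A:g(A)<g_*+\lambda_0\}$ and
\[
\mathcal V=\mathcal U\cap\big\{s(\bar A+\lambda^{-1}wu^\top):\
s>0,\ 0<\lambda\le\lambda_0,\ \zeta\in\mathcal K\big\}.
\]
This set is nonempty, and $g\ge g_*$ on it. By \eqref{wall} and \eqref{slope},
its points have $\lambda<\lambda_0$ and $\|\Delta\|_F<1/2$. Since
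$\|\bar A\|_{op}\le3/2<1/\lambda$, the number $s/\lambda$ is a simple largest
singular value, with singular vectors $w$ and $u$. So the coordinates
$(s,\lambda,\zeta)$ extend continuously to all nearby matrices, and $\mathcal V$
is open.

The set $\mathcal V$ is also closed in $\mathcal U$. Indeed, along a convergent
sequence in $\mathcal V$ the ratio $s/\lambda$ is bounded, and we may assume that
all coordinates converge. If $s\to0$, the limit $A$ has rank at most one. Then
$g(A)\ge(1-\delta)(q-1)>g_*+\lambda_0$, so $A\notin\mathcal U$. Otherwise $s$ and
$\lambda$ have positive limits, and the limit belongs to $\mathcal V$ whenever it
belongs to $\mathcal U$.

Now let $A\in\mathcal V$, let $B$ minimize $\|X-AXB\|$, and let $A^+$ minimize
$\|X-A^+XB\|$. By convexity, every $A'$ on the segment from $A$ to $A^+$ satisfies
\[
g(A')\le\|X-A'XB\|^2\le g(A).
\]
The segment is connected and lies in $\mathcal U$, so $A^+\in\mathcal V$. The
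criterion therefore stays at least $g_*\ge T/(2K)$ along the whole sequence. As
$\|Y\|^2\le(1+\delta)q$, this proves the theorem.\hfill\rule{0.5em}{0.5em}

\section{Auxiliary results}\label{sec:aux}

We use the following inequality of Haagerup and Thorbj\o rnsen \cite{HT}, in the
form given in \cite[Theorem 4.4]{Pisier}. Let $G_t$ be independent $N\times N$
matrices with independent centered complex Gaussian entries of variance $1/N$.
Let $a_t$ be fixed matrices, and put $S=\sum_tG_t\otimes a_t$. Writing $\mathsf H$
for the conjugate transpose, for every integer $\ell\ge1$,
\begin{equation}\label{HT}
\E\Tr(S^{\mathsf H}S)^\ell\le\E\Tr(G_1^{\mathsf H}G_1)^\ell\cdot
\max\Big\{\Tr\Big(\sum_ta_t^{\mathsf H}a_t\Big)^\ell,\
\Tr\Big(\sum_ta_ta_t^{\mathsf H}\Big)^\ell\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
For a random matrix $S$, write $[S]=(\E\|S\|_{op}^{2N})^{1/(2N)}$. A net argument
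gives $[G_t],[X_t]\le C$ and $[E_t]\le C\sigma$. The matrix $X_t$ has the law of a
submatrix of $\sqrt2\,\mathrm{Re}\,G_t$. So \eqref{HT} with $\ell=N$ gives, for
real matrices $a_t$ with at most $N$ rows and columns,
\[
\Big[\sum_tX_t\otimes a_t\Big]\le C\Big(\sum_t\|a_t\|_{op}^2\Big)^{1/2}.
\]
Let $X_t'$ be independent copies of the designs. Conditioning on the second
factors, we get
\[
\Big[\sum_tX_t\otimes X_t'\Big]\le C\sqrt T,\qquad
\Big[\sum_tX_t\otimes E_t\Big]\le C\sigma\sqrt T .
\]
The matrices $U_t=(X_t+X_t')/\sqrt2$ and $V_t=(X_t-X_t')/\sqrt2$ are again
independent copies of $X_t$, and
\[
X_t\otimes X_t-X_t'\otimes X_t'=U_t\otimes V_t+V_t\otimes U_t .
\]
By Jensen's inequality,
$[\sum_t(X_t\otimes X_t-\E\,X_t\otimes X_t)]\le C\sqrt T$.

By Markov's inequality, $\|S\|_{op}\le e[S]$ with probability at least
$1-e^{-2N}$. This gives the bounds on $\|X_t\|_{op}$, $\|Y_t\|_{op}$, $\Phi$ and
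$\langle E,AXB\rangle$. The bound on $\Psi$ and inequality \eqref{mix} follow from
\begin{gather*}
\Psi(W)=\Phi(WB^{*\top})A^{*\top}+\frac1T\sum_tX_tWE_t^\top,\\
\langle AXB,A'XB'\rangle=\langle A,A'\rangle\langle B,B'\rangle
+\tau\big(A^\top A'\,\Phi(B'B^\top)\big).
\end{gather*}
The maps of the transposed model are the adjoints of these maps, so they obey the
same bounds.

Finally, with probability at least $1-e^{-2N}$, the $mq\times T$ matrix with
columns $vec(X_t)$ has smallest singular value at least
$(\sqrt{mq}-\sqrt T-2\sqrt N)/\sqrt N\ge c\sqrt N$. We have excluded $O(T)$ events
of probability $e^{-2N}$ each, and $T\le N^2$.
\end{proof}

\end{document}
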